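# Self-Normalized Subsampling for Stochastic Gradient Descent: The Exact Domain of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Glynn and Yang (2026a) construct confidence regions for stochastic gradient descent (SGD) by subsampling a self-normalized average. Their guarantee requires the gradient noise to have finite variance or regularly varying tails. We determine exactly how far this hypothesis can be relaxed. For smooth strongly convex problems, the procedure has asymptotically exact coverage for every subsampling exponent if and only if the local tail index and tail directions of the noise asymptotically agree at polynomially related scales. The condition allows the tail index to oscillate forever, so that the statistic has no limit law. On the other hand, an arbitrarily small log-periodic modulation of a Pareto tail invalidates every exponent. Necessity rests on a rigidity theorem: if the law of a self-normalized vector sum, observed only up to sign, is asymptotically unchanged when the sample size is multiplied by any constant, then, apart from one degenerate case, the noise is locally stable. The proof locates a stationary zero surface of a solution of the Ornstein–Uhlenbeck equation.

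**Keywords:** infinite variance; stochastic gradient descent; subsampling; self-normalized sums

## 1 Introduction

Suppose that a parameter $\theta^*\in\mathbb R^d$ minimizes a strongly convex loss $\ell$, and that only noisy gradients with $\mathbb E g(\theta,\xi)=\nabla\ell(\theta)$ are available. SGD and its Polyak–Ruppert average are
$$\theta_n=\theta_{n-1}-\eta_ng_n,\qquad g_n=g(\theta_{n-1},\xi_n),\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k,$$
where the $\xi_n$ are i.i.d. The Gaussian limit of Polyak and Juditsky (1992) can fail when the gradients have infinite variance. Blanchet, Glynn and Yang (2026a), henceforth BGY, therefore work with
$$T_n^\star=\frac{\sqrt n\,(\bar\theta_n-\theta^*)}{\sqrt{\operatorname{Tr}\Sigma_n}},\qquad \Sigma_n=\frac1n\sum_{k=1}^ng_kg_k^\top,$$
and estimate its quantiles from auxiliary runs of length $n^r$. They prove that coverage tends to the nominal level under multivariate regular variation, and they note that the same procedure works under finite variance.

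The procedure never uses a tail model, so one may ask which noise laws it can handle. Two difficulties stand in the way of an answer.

(a) Subsampling compares two sample sizes. It can succeed when $T_n^\star$ has no limit law, so converse limit theorems do not settle the question.

(b) The regions are symmetric about $\bar\theta_n$. Their coverage constrains the law of $T_n^\star$ only up to sign, although the noise may be skewed differently at different scales.

Our contributions are as follows.

(a) We give a necessary and sufficient condition on the noise for exact coverage at every exponent $r$ (Theorem 1). The noise is assumed only to have a moment of some order $p>1$. Under a mild decay condition we also characterize validity at one prescribed $r$ (Theorem 2).

(b) We prove a local, sign-blind converse to the stable limit theorem for self-normalized sums in $\mathbb R^d$ (Theorem 3). It resolves both difficulties.

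(c) We exhibit noise laws outside every domain of attraction for which the set of valid exponents is all of $(0,1)$, is a prescribed geometric sequence, or is empty.

### 1.1 Related literature

The basic consistency theorem for subsampling assumes a limit law (Politis and Romano, 1994). Romano and Wolf (1999) applied it to heavy-tailed means. BGY treated SGD, and Blanchet, Glynn and Yang (2026b) treated sequential stopping. These results give sufficient conditions. For the ordinary bootstrap of the mean, necessary conditions go back to Giné and Zinn (1989). For SGD with finite variance, Belomestny, Naumov and Samsonov (2026) bound the accuracy of Gaussian approximation from below.

The closest converse results concern limit laws. Logan, Mallows, Rice and Shepp (1973) conjectured that nontrivial limits of scalar self-normalized sums arise only under stable attraction. Giné, Götze and Mason (1997) proved the Gaussian case, and Chistyakov and Götze (2004) proved the conjecture. Mason and Zinn (2005) gave a short proof under symmetry. Recent converses by Wang and Zhou (2026), for Hotelling's statistic, and by Li et al. (2026), for triangular arrays, concern the Gaussian regime. Theorem 3 allows skewed vector noise and non-Gaussian limits, works along subsequences, and uses no information about signs. We know of no earlier result with these features.

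Several of our tools are borrowed. Laplace transforms are used for self-normalized moments by Logan et al. and by Mason and Zinn. The link between tightness and truncated means is due to Griffin (2002). Lemmas S2(c) and S3 adapt Pólya peaks and the uniform convergence theorem (Bingham, Goldie and Teugels, 1987). Rigidity caused by a stationary level surface is a familiar theme for the heat equation (Magnanini and Sakaguchi, 2002).

### 1.2 Notation

The Euclidean norm is $\|\cdot\|$, and $d_L$ is the Lévy distance between laws on $\mathbb R$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Sequences $x_j,x_j'\to\infty$ are *comparable* if $\log x_j\asymp\log x_j'$. The *symmetrized law* of a random vector is its law after multiplication by an independent fair sign. A statistic with zero denominator is set to zero.

## 2 Problem setup

This section states the assumptions, recalls the procedure, and introduces the quantity that governs its validity.

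### 2.1 Background and assumptions

**Assumption 1.** The loss is differentiable and $\mu$-strongly convex. For some positive definite $H$ and all $\theta$,
$$\|\nabla\ell(\theta)-H(\theta-\theta^*)\|\lesssim\|\theta-\theta^*\|^2,\qquad \mathbb E\|g(\theta,\xi)-g(\theta^*,\xi)\|^2\lesssim\|\theta-\theta^*\|^2.$$

**Assumption 2.** The noise $X=g(\theta^*,\xi)$ is not almost surely zero, and $\mathbb E\|X\|^p<\infty$ for some $p\in(1,2]$. The initial point is deterministic, and $\eta_n=cn^{-\rho}$ with $c>0$ and $\rho\in(1/p,1)$.

The quadratic Taylor bound is stronger than the corresponding condition of BGY. Our convexity and Lipschitz conditions are weaker than theirs. With $X_k=g(\theta^*,\xi_k)$, put
$$S_n=\sum_{k\le n}X_k,\qquad V_n^2=\sum_{k\le n}\|X_k\|^2,\qquad T_n=S_n/V_n.$$

### 2.2 The subsampling procedure

Fix $r,\delta\in(0,1)$ and a norm $\varphi$. Algorithm 1 of BGY makes $B_n=\lfloor n/t_n\rfloor$ mutually independent auxiliary runs of length $t_n=\lfloor n^r\rfloor$ from $\theta_0$. They may share randomness with the main run. Let $\widehat F_n$ be the empirical distribution function of
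$$\frac{\sqrt{t_n}\,\varphi(\bar\theta^{(i)}_{t_n}-\bar\theta_n)}{\sqrt{\operatorname{Tr}\Sigma^{(i)}_{t_n}}},\qquad i\le B_n,$$
and let $\widehat q=\inf\{x:\widehat F_n(x)\ge1-\delta\}$. The confidence region contains $\theta^*$ precisely when $\varphi(T_n^\star)\le\widehat q$.

**Definition 1.** The procedure is *exact at $r$* if $\mathbb P(\varphi(T_n^\star)\le\widehat q)\to1-\delta$ for every norm $\varphi$ and every $\delta\in(0,1)$.

### 2.3 The tail signature

Let $U(a)=\mathbb E\min(\|X\|^2/a^2,1)$, and define $a_x$ for large $x$ by $xU(a_x)=1$. The *tail signature* at scale $a$ is $\tau(a)=(\Gamma_a,M_a)$, where
$$\Gamma_a=\frac{\mathbb P(\|X\|>a,\ X/\|X\|\in\cdot)}{U(a)},\qquad M_a=\frac1{U(a)}\,\mathbb E\frac{XX^\top}{\max(\|X\|^2,a^2)}.$$
Thus $\Gamma_a$ is a subprobability measure on the sphere, and $M_a$ is positive semidefinite with trace one. Such pairs form a compact space. We metrize it by $\operatorname{dist}$, the sum of the bounded-Lipschitz and Frobenius distances. The reflection $\check\tau$ is obtained by applying $s\mapsto-s$ to the measure.

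The signature contains the *local tail index* $\alpha(a)=2\{1-\Gamma_a(\mathbb S^{d-1})\}$. Differentiating $U$ gives
$$\frac{U(b)}{U(a)}=\exp\Big(-\int_a^b\alpha(v)\frac{dv}v\Big).\tag{1}$$
Under Assumption 2 we have $a^{-2}\lesssim U(a)\lesssim a^{-p}$ for $a\ge1$, so $a_n$ and $n$ are comparable.

Convergence of $\tau(a)$ is the classical criterion for attraction, with scalar norming, to a stable or Gaussian law. It holds in both regimes considered by BGY.

## 3 The domain of validity

We first treat all exponents together and then a single exponent. Proofs are in the Supplementary Material.

### 3.1 All subsampling exponents

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

(a) The procedure is exact at every $r\in(0,1)$.

(b) It is exact at every sufficiently small $r>0$.

(c) For every $\lambda>0$, $\operatorname{dist}(\tau(a^\lambda),\tau(a))\to0$ as $a\to\infty$.

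Condition (c) says that the signature varies slowly as a function of $\log a$. It replaces regular variation in the coverage theorem of BGY, and it cannot be weakened. A limit theorem for their statistic requires more.

**Corollary 1.** Under Assumptions 1 and 2, $\varphi(T_n^\star)$ converges in distribution for every norm $\varphi$ if and only if $\tau(a)$ converges.

### 3.2 A single subsampling exponent

For one exponent we assume that, for some $C_0$ and $p_0>1$,
$$U(\lambda a)\le C_0\lambda^{-p_0}U(a),\qquad a,\lambda\ge1.\tag{2}$$
The proof of Theorem 1 shows that its condition (c) implies (2).

**Theorem 2.** Suppose Assumptions 1 and 2 and condition (2) hold, and fix $r\in(0,1)$. The procedure is exact at $r$ if and only if both
$$\operatorname{dist}(\tau(\lambda a),\tau(a))\to0\quad\text{as }a\to\infty,\text{ for every }\lambda>0,\tag{3}$$
$$\operatorname{dist}\big(\tau(a_n),\{\tau(a_{t_n}),\check\tau(a_{t_n})\}\big)\to0\quad\text{as }n\to\infty.\tag{4}$$

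Condition (3) does not involve $r$. When it fails, no choice of exponent restores exactness.

**Corollary 2.** Suppose Assumptions 1 and 2 hold and $\mathbb P(\|X\|>a)\asymp a^{-\alpha}$ for some $\alpha\in(1,2)$. If the procedure is exact at one $r$, then the tail of $\|X\|$ is regularly varying.

### 3.3 Rigidity of self-normalized sums

Necessity in both theorems comes from the next result, which requires no moments.

**Theorem 3.** Let $X$ be any random vector that is not almost surely zero, and suppose $(T_n)$ is tight. Let $n_j\to\infty$ and $n_jU(b_j)\to1$. Suppose that, for every $t>0$, the symmetrized law of $T_{\lfloor tn_j\rfloor}$ converges to the law of the same vector $Z$.

(a) If $\|Z\|=1$ almost surely, then $\liminf_jU(\lambda b_j)/U(b_j)\ge1/2$ for every $\lambda\ge1$.

(b) Otherwise there is a signature $\tau_Z$, depending only on the law of $Z$, such that every limit point of $\tau(b_j)$ is $\tau_Z$ or $\check\tau_Z$. Moreover, $\operatorname{dist}(\tau(\lambda_jb_j),\tau(b_j))\to0$ whenever $\lambda_j\in[1,2]$. The sums $S_{n_j}/b_j$ are tight, and all their limit laws are strictly stable.

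The proof studies a joint exponent $\psi(u,x)$ of the sum and its normalizer, where $x$ is a logarithmic scale. The hypothesis forces $\psi$ to vanish at all scales at some point of every line through the origin in the span of $Z$. If this span has dimension at least two, analytic continuation shows that the convex set $K=\{u:\psi(u,x)\ge0\}$ does not depend on $x$. Then $\psi$ is a principal Dirichlet eigenfunction on $K$, and the stable index is twice the eigenvalue. In dimension one, the second and fourth moments suffice.

## 4 Examples

Take $d=1$ and $g(\theta,\xi)=\theta+\xi$ with symmetric noise, so that $\tau(a)$ is determined by $\alpha(a)$.

### 4.1 Drifting tail indices

Let $\rho\in(4/5,1)$ and
$$\mathbb P(|X|>a)=\exp\Big(-\int_{16}^a\gamma(v)\frac{dv}v\Big),\quad a\ge16,\qquad \gamma(v)=\frac32+\frac14\sin f(v),$$
where $vf'(v)\to0$. By dominated convergence,
$$\frac{U(a)}{\mathbb P(|X|>a)}=2\int_0^1\lambda\,\frac{\mathbb P(|X|>\lambda a)}{\mathbb P(|X|>a)}\,d\lambda=\frac2{2-\gamma(a)}+o(1).$$
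Hence $\alpha(a)=\gamma(a)+o(1)$, and (2) holds.

(a) *Every exponent is valid, but there is no limit law.* Take $f(v)=\log\log\log v$. Theorem 1 gives exactness at every $r$. The limit points of $\alpha(a)$ fill $[5/4,7/4]$, so $|T_n^\star|$ does not converge in distribution, by Corollary 1.

(b) *Only a geometric sequence of exponents is valid.* Fix $r_*\in(0,1)$, and take $f(v)=\omega\log\log v$ with $\omega=2\pi/\log(1/r_*)$. The function $G(x)=\int_0^x\{\frac32+\frac14\sin(\omega\log s)\}ds$ satisfies $G(r_*x)=r_*G(x)$, and $G(\log a_n)=\log n+O(1)$. Therefore
$$\alpha(a_n)=\tfrac32+\tfrac14\sin\big(\omega\log G^{-1}(\log n)\big)+o(1).$$
As a function of $\log\log n$, the main term has period $\log(1/r_*)$ and one maximum per period. By Theorem 2, the procedure is exact precisely at $r_*,r_*^2,r_*^3,\dots$. For instance, it can be exact at $0.7$ and fail at $0.6$ and $0.8$.

### 4.2 A modulated Pareto tail

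Let $\alpha\in(1,2)$, $\rho\in(1/\alpha,1)$ and $0<\varepsilon\le1/2$. Take
$$\mathbb P(|X|>a)=a^{-\alpha}(1+\varepsilon\sin\log a),\qquad a\ge1.$$
By Corollary 2, the procedure is exact at no $r$, however small $\varepsilon$ is.

## 5 Conclusion

Self-normalized subsampling is exact at every exponent precisely when the tail signature varies slowly on the logarithmic scale. This class is strictly larger than the union of the stable and Gaussian domains of attraction, yet it excludes arbitrarily small modulations of Pareto tails. Two questions are left open.

**One norm and one level.** Failure of exactness means failure for some norm and some level. We do not characterize validity for a single prescribed pair $(\varphi,\delta)$.

**Size of the coverage error.** Theorem 3 is proved by compactness. A quantitative version would bound the coverage error from below in terms of the oscillation of $\tau$.

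# Supplementary Material

We use the classical *array criterion* (Kallenberg, 2002, Chapter 15). A sum of $n_j\to\infty$ independent copies of $\zeta_j$ converges to an infinitely divisible law with Gaussian covariance $G$ and Lévy measure $\nu$ if and only if the following hold:

- $n_j\mathbb P(\zeta_j\in\cdot)\to\nu$ on $\nu$-continuity sets bounded away from zero;
- $n_j\mathbb E[\zeta_j\zeta_j^\top;\|\zeta_j\|\le h]\to G+\int_{\|z\|\le h}zz^\top d\nu$;
- $n_j\mathbb E[\zeta_j;\|\zeta_j\|\le h]$ converges to the corresponding drift.

Here $h>0$ is any radius with $\nu(\|z\|=h)=0$. Lemmas S1–S5 are proved in Section C, independently of Sections A and B.

## A Proof of Theorem 3

### A.1 Transforms and moments

For $x\in\mathbb R$, put $z=e^{x/2}X$ and define
$$\psi(u,x)=\mathbb E\big[1-e^{u^\top z-\|z\|^2}\big],\qquad y(x)=\psi(0,x),\qquad k_m(x)=\mathbb E\big[z^{\otimes m}e^{-\|z\|^2}\big].$$
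A prime denotes $\partial_x$, and $\operatorname{Tr}$ contracts two indices. Let $w=y'=\operatorname{Tr}k_2$ and $q=\mathbb E\|z\|^4e^{-\|z\|^2}=w-w'$. Then $0<w\le y$ and $\frac12U(e^{-x/2})\le y(x)\le U(e^{-x/2})$. Differentiation and Cauchy–Schwarz give
$$k_m'=\tfrac m2k_m-\operatorname{Tr}k_{m+2},\qquad \psi'+\Delta_u\psi-\tfrac12u^\top\nabla_u\psi=0,\qquad \|\operatorname{Tr}k_3\|^2\le wq.\tag{A.1}$$
We claim that, for all $m\ge1$,
$$\|k_m(x)\|\le C\sqrt{m!}\,y(x),\qquad \int_{-\infty}^x\|k_m\|\le C_my(x).\tag{A.2}$$
For $m\ge2$, both bounds hold pointwise under the expectation.

For $m=1$, put $a=e^{-x/2}$ and note that $k_1=a^{-1}\mathbb E[X;\|X\|\le a]+O(U(a))$. Suppose $\|k_1\|/y\to\infty$ along a sequence; necessarily $a\to\infty$. Take $n=\lfloor1/U(a)\rfloor$. With probability at least $1/4$, none of the first $n$ summands has norm above $a$. The truncated sum lies within $O_p(a)$ of its mean, whose norm divided by $a$ diverges. The truncated normalizer is $O_p(a)$. This contradicts tightness and proves the first bound. The second follows by integrating
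$$\|k_1\|'\ge\tfrac12\|k_1\|-\|\operatorname{Tr}k_3\|\quad\text{a.e.}\tag{A.3}$$

Let $\Pi$ be an independent Poisson variable with mean $t$, and set
$$Y=(\|T_\Pi\|^2-1)\mathbf 1\{V_\Pi>0\}=V_\Pi^{-2}\sum_{i\ne l\le\Pi}X_i^\top X_l.$$
We use the identity $(m-1)!\,V^{-2m}=\int e^{mx-e^xV^2}dx$. Weighting by $e^{-e^xV_\Pi^2}$ contributes a factor $e^{-ty(x)}$ and turns the points $e^{x/2}X_i$ into a Poisson process whose intensity has moments $tk_m$. The Poisson moment formula therefore gives
$$\mathbb EY=t^2\int\|k_1\|^2e^{-ty}dx,\tag{A.4}$$
$$\mathbb EY^2=\int\big(2t^2\operatorname{Tr}(k_2^2)+4t^3k_1^\top k_2k_1+t^4\|k_1\|^4\big)e^{-ty}dx.\tag{A.5}$$
Fubini's theorem applies because $\|T_\Pi\|^2\le\Pi$. In the same way, $\mathbb E\|T_\Pi\|^6$ is bounded by finitely many terms $C\int t^ly^{l-1}\|k_m\|e^{-ty}dx$ with $1\le l,m\le6$. By (A.2), these are bounded uniformly in $t$.

Now replace $X$ by $X/b_j$ and multiply $\psi,y,k_m,w,q$ by $n_j$, marking the results with a subscript $j$. Relations (A.1)–(A.5) hold with the same constants, where $\Pi$ now has mean $tn_j$. Also $\frac12-o(1)\le y_j(0)\le1+o(1)$. By Lemma S2(a) and the sixth-moment bound, the left sides of (A.4) and (A.5) converge, for every $t$, to
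$$c_1=\mathbb E\|Z\|^2-1\ge0,\qquad c_2=\mathbb E(\|Z\|^2-1)^2.$$

### A.2 A lower bound on the local index

We may pass to subsequences throughout. In this subsection we regard all quantities as functions of the level $v=y_j(x)$, so that $dx=dv/w_j$. Since $|d(w_j^2)/dv|=2|w_j'|\lesssim v$, we may assume that $w_j\to w$ locally uniformly on $(0,\infty)$. By (A.4) and the continuity theorem for Laplace transforms,
$$\|k_{1,j}\|^2\,dv/w_j\to c_1v\,dv\quad\text{vaguely}.\tag{A.6}$$
On $O=\{w>0\}$, relations (A.1) and (A.2) bound all derivatives of $k_{m,j}$ locally. We may therefore assume smooth convergence there, and (A.6) gives
$$\|k_1\|^2=c_1vw\quad\text{on }O.\tag{A.7}$$

*Case $c_1=0$.* The last two terms of (A.5) vanish in the limit, by (A.2) and (A.4). Thus $2\operatorname{Tr}(k_{2,j}^2)\,dv/w_j\to c_2v\,dv$. Since $w_j^2/d\le\operatorname{Tr}(k_{2,j}^2)\le w_j^2$, we get
$$c_2v/2\le w\le dc_2v/2.$$
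If $\|Z\|=1$ almost surely, then $w\equiv0$. In that case
$$n_jU(\lambda b_j)\ge y_j(-2\log\lambda)=y_j(0)-o(1),$$
which proves part (a). Otherwise $c_2>0$, and $w/v$ is bounded below.

*Case $c_1>0$.* Differentiate (A.7) in $x$ and use (A.1). On $O$ this gives
$$c_1vq-c_1w^2=2k_1^\top\operatorname{Tr}k_3\le2w\sqrt{c_1vq}\le\tfrac12c_1vq+2w^2.$$
Hence $vq\le\kappa w^2$, where $\kappa=2+4/c_1$. Because $dw/dv=1-q/w$, we obtain
$$\frac d{dv}(v^\kappa w)\ge v^\kappa\quad\text{on }O.\tag{A.8}$$
No component of $O$ can then have a finite right endpoint. So either $O=(0,\infty)$, or $w$ vanishes on some interval $[v_0,3v_0]$ with $v_0>0$.

Suppose the latter. Then $\operatorname{Tr}k_{3,j}\to0$ uniformly on this interval, and the $x$-length of $[2v_0,3v_0]$ diverges. If $\|k_{1,j}\|\ge\varepsilon$ somewhere in $[v_0,2v_0]$ for large $j$, then (A.3) makes it grow exponentially in $x$ up to level $3v_0$, contradicting (A.2). Thus $k_{1,j}\to0$ uniformly on $[v_0,2v_0]$. The integral bound in (A.2) now gives $\int_{v_0}^{2v_0}\|k_{1,j}\|^2dv/w_j\to0$, contradicting (A.6).

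Therefore $O=(0,\infty)$, and (A.8) yields $w\ge v/(\kappa+1)$.

### A.3 The limiting exponent

From now on we are in case (b), and we return to the variable $x$. By (A.1) and (A.2), we may assume that $\psi_j\to\psi$ locally uniformly on $\mathbb C^d\times\mathbb R$, together with all derivatives. The limit is entire in $u$, is concave for real $u$, and satisfies (A.1). For some $\beta_0>0$ and an increasing function $C(\cdot)$,
$$\beta_0y\le y'\le y,\qquad |\psi(u,x)|+\|\nabla_u\psi(u,x)\|\le C(\|u\|)\,y(x).\tag{A.9}$$
In particular, $y$ increases from $0$ to $\infty$.

We have $(1-\psi_j/n_j)^{\lfloor tn_j\rfloor}\to e^{-t\psi}$. Since $y(-\infty)=0$, the normalizers $V_{\lfloor tn_j\rfloor}/b_j$ are tight. Tightness of $T_n$ then gives tightness of the sums. Consequently $(S_{\lfloor tn_j\rfloor}/b_j,V^2_{\lfloor tn_j\rfloor}/b_j^2)$ converges in distribution to a pair $(L_t,W_t)$ with
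$$\mathbb E\exp(e^{x/2}u^\top L_t-e^xW_t)=e^{-t\psi(u,x)}.\tag{A.10}$$
This holds first for imaginary $u$, and then for all $u$ because the right side is entire. Since $y(\infty)=\infty$, we have $W_t>0$ almost surely. The symmetrized law of $L_t/\sqrt{W_t}$ is that of $Z$.

It suffices to prove the following.

> **Claim.** For some $\beta\in(0,1]$, $\psi(u,x)=e^{\beta x}\psi(u,0)$. The law of $Z$ determines $\psi$ up to a positive factor and the reflection $u\mapsto-u$.

Indeed, (A.10) then makes $L_1$ strictly $2\beta$-stable. Let $G$ and $\nu$ be its Gaussian covariance and Lévy measure. The array criterion gives
$$\tau(b_j)\to\Big(\nu(\|z\|>1,\ z/\|z\|\in\cdot),\ G+\int\frac{zz^\top}{\max(\|z\|^2,1)}d\nu\Big).$$
By homogeneity, $\tau(\lambda_jb_j)$ has the same limit. The requirement that the matrix have trace one fixes the positive factor, so part (b) follows.

Let $\mathcal E$ be the linear span of the support of $Z$. It is nonzero because $c_1\ge0$. By (A.10), $\psi$ depends on $u$ only through its projection onto $\mathcal E$, so we restrict $u$ to $\mathcal E$.

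### A.4 Proof of the claim when $\dim\mathcal E=1$

The $k_m$ are now scalars, with $k_2=w$ and $k_1^2=c_1vw$. The bounds (A.2) control both ends of the integral in (A.5), so we can pass to the limit:
$$c_2=\int_0^\infty\big(2t^2w+4c_1t^3vw+c_1^2t^4v^2w\big)e^{-tv}dv,\qquad t>0.$$
Divide by $t^2$ and invert the Laplace transform. On $(0,\infty)$ we obtain
$$2w+4c_1\frac d{dv}(vw)+c_1^2\frac{d^2}{dv^2}(v^2w)=c_2v.$$
One solution is $w=\beta v$, with $\beta=c_2/(2+8c_1+6c_1^2)$. It is the only solution if $c_1=0$.

If $c_1>0$, the homogeneous solutions are spanned by $v^{\gamma-1}$, where $c_1^2\gamma(\gamma+1)+4c_1\gamma+2=0$. The two roots are distinct and negative, so the bound $0\le w\le v$ near zero excludes these terms.

Thus $y=y(0)e^{\beta x}$, $k_2=\beta y$ and $k_1=\pm\sqrt{c_1\beta}\,y$. The sign is constant by continuity. The recursion in (A.1) makes every $k_m$ a determined multiple of $y$, up to the factor $(\pm1)^m$. Since $\psi=y-\sum_{m\ge1}k_mu^m/m!$, the claim follows.

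### A.5 Proof of the claim when $\dim\mathcal E\ge2$

*Step 1: an identity between opposite directions.* Let $K_x=\{u\in\mathcal E:\psi(u,x)\ge0\}$. This set is closed and convex, and $0$ is an interior point. For $u\ne0$, (A.10) shows that $e^{-\psi(\lambda u,x)}+e^{-\psi(-\lambda u,x)}\to\infty$ as $\lambda\to\infty$. Hence $K_x$ contains no line. Define
$$D=\{u:\ \psi(u,\cdot)\ge\varepsilon y\text{ and }\psi(-u,\cdot)\ge\varepsilon y\text{ for some }\varepsilon>0\}.$$
This set is convex, symmetric and bounded, and it contains $0$. It is open by (A.9).

Put $\chi(b)=2\int_0^\infty(\cosh(b\sqrt s)-1)e^{-s}ds/s$ and $J(u)=\mathbb E\chi(u^\top Z)\in[0,\infty]$. The function $\chi$ is even, so (A.10) and Tonelli's theorem give
$$J(u)=\int\big(e^{-t\psi(u,x)}+e^{-t\psi(-u,x)}-2e^{-ty(x)}\big)dx\qquad\text{for every }t>0.$$
Fix $u\in D$ and write $\psi_\pm=\psi(\pm u,\cdot)$, so that $\psi_\pm\asymp y$. By (A.9), the function
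$$I(v)=\int\big(\mathbf 1\{\psi_+\le v\}+\mathbf 1\{\psi_-\le v\}-2\cdot\mathbf 1\{y\le v\}\big)dx$$
is bounded and right-continuous. Fubini's theorem gives $J(u)=\int_0^\infty te^{-tv}I(v)dv$ for every $t$. Therefore $I\equiv J(u)$.

Taking differences and using (A.9), we find
$$\operatorname{Leb}\{v_1<\psi_\pm\le v_2\}\le2\beta_0^{-1}\log(v_2/v_1).$$
This rules out critical points of $\psi_\pm$. Both functions therefore increase from $0$ to $\infty$. If $x_\pm$ and $x_0$ denote the inverses of $\psi_\pm$ and $y$, then
$$x_+(v)+x_-(v)-2x_0(v)=J(u)\qquad\text{for all }v>0.\tag{A.11}$$

*Step 2: zeros common to all scales.* By (A.9), $x_\pm-x_0\ge-C$ uniformly over $u\in D$. Then (A.11) gives $x_\pm-x_0\le J(u)+C$, and so
$$\psi(\pm u,x)\ge y(x-J(u)-C)\ge e^{-J(u)-C}y(x).$$
It follows that $J(u)\to\infty$ as $u\in D$ approaches any $u_*\in\partial D$, since otherwise $u_*$ would lie in the open set $D$. As $J$ is nondecreasing along rays, $D=\{J<\infty\}$. In particular, the law of $Z$ determines $D$.

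Both functions $\psi(\pm u_*,\cdot)$ are nonnegative. If each exceeded some $v>0$ at some point, then $x_\pm(v)$ would stay bounded above as $u\to u_*$. By (A.11), so would $J(u)$. Hence one of the two functions vanishes identically. We conclude that the set
$$N=\{u\in\partial D:\ \psi(u,x)=0\text{ for all }x\}$$
satisfies $N\cup(-N)=\partial D$. Its radial projection onto the unit sphere of $\mathcal E$ thus has positive measure.

*Step 3: the zero surface is stationary.* At a zero of $\psi(\cdot,x)$, concavity gives $u^\top\nabla_u\psi\le-y(x)<0$. The zero set is therefore $\partial K_x$, and it is an analytic hypersurface transverse to the rays from the origin. It is connected, because it bounds a line-free convex set in dimension at least two.

For any other $\tilde x$, the analytic function $\psi(\cdot,\tilde x)$ vanishes on $N$, which has positive surface measure in $\partial K_x$. It therefore vanishes on all of $\partial K_x$. Exchanging $x$ and $\tilde x$ shows that $K_x=K$ does not depend on $x$.

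Suppose another limit $\tilde\psi$, with sets $\tilde N$ and $\tilde K$, arises from the same law of $Z$. Then $N\subset\tilde N\cup(-\tilde N)$, so $N\cap\tilde N$ or $N\cap(-\tilde N)$ has positive surface measure. The same argument gives $\tilde K=K$ or $\tilde K=-K$.

*Step 4: separation of variables.* Let $P_h$ be the semigroup of the Ornstein–Uhlenbeck process with generator $\Delta-\frac12u^\top\nabla$, killed on leaving the interior of $K$. It is self-adjoint on $L^2(K,e^{-\|u\|^2/4}du)$. It is compact, since its kernel is dominated by the Mehler kernel, and it is positivity improving. Hence it has an orthonormal eigenbasis $(e_i)$ with eigenvalues $e^{-\beta_ih}$, where $\beta_1<\beta_2\le\cdots$ and $e_1>0$.

Concavity and (A.9) give $0\le\psi\le C(1+\|u\|)y$ on $K$, and $\psi\ge y/2$ on $K/2$. Itô's formula, equation (A.1) and the vanishing of $\psi$ on $\partial K$ now yield
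$$\psi(\cdot,x)=P_h\psi(\cdot,x+h),\qquad h>0.$$
The linear growth bound justifies optional stopping. Thus $\langle\psi(\cdot,x),e_i\rangle=A_ie^{\beta_ix}$ for constants $A_i$, and the two bounds on $\psi$ give
$$|A_i|e^{\beta_ix}\lesssim y(x)\lesssim A_1e^{\beta_1x}.$$
Letting $x\to\infty$ forces $A_i=0$ for $i\ge2$. So $\psi(u,x)=A_1e^{\beta_1x}e_1(u)$ on $K$. By analytic continuation, $\psi(u,x)=e^{\beta_1x}\psi(u,0)$ everywhere, and $K$ determines $\psi$ up to a positive factor. We have $\beta_1\in(0,1]$ by (A.9). Together with Step 3, this proves the claim and the theorem. ∎

## B Proofs for Sections 3.1 and 3.2

Write $F_n^\varphi$ for the law of $\varphi(T_n^\star)$. When $(T_n)$ is tight, Lemma S1 gives $T_n^\star=-H^{-1}T_n+o_p(1)$. The laws of all norms of a vector determine its symmetrized law, as one sees by letting $\varepsilon\downarrow0$ in $|u^\top\cdot|+\varepsilon\|\cdot\|$. We use both facts without further comment.

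### B.1 Proof of Theorem 2

Lemma S2(b), with $b=a_{n/\kappa}$, shows that $(T_n)$ is tight.

*Sufficiency.* Every subsequence has a further subsequence along which $\tau(a_n)$ and $\tau(a_{t_n})$ converge. By (4), the two limits agree up to reflection. By (3) and Lemma S4, $F_n^\varphi$ and $F_{t_n}^\varphi$ then converge to the same continuous law. Lemma S5(b) gives exactness.

*Necessity.* Let $t^{(k)}$ be the $k$-fold iterate of $n\mapsto t_n$. Lemma S5(a) gives $d_L(F_n^\varphi,F^\varphi_{t^{(k)}(n)})\to0$ for each $k$. For $\lambda>0$,
$$t^{(k)}(\lfloor\lambda n\rfloor)/t^{(k)}(n)\to\lambda^{r^k}.$$
Let $n\to\infty$ and then $k\to\infty$. By Lemma S2(a), $d_L(F_n^\varphi,F^\varphi_{\lfloor\lambda n\rfloor})\to0$.

Theorem 3 therefore applies along every sequence on which the symmetrized law of $T_n$ converges. Its case (a) is excluded by (2). Given $b_j\to\infty$, apply case (b) to subsequences of $n_j=\lceil1/U(b_j)\rceil$. This gives (3) for $\lambda\in[1,2]$, and hence for all $\lambda>0$. Finally, $n_j$ and $t_{n_j}$ produce the same $Z$, so case (b) also gives (4). ∎

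### B.2 Proof of Theorem 1

Clearly (a) implies (b). Fix $p_0\in(1,p)$.

*(c) implies (a).* By Lemma S3, the signatures along any two comparable sequences have distance tending to zero. This gives (3) and (4). For large $a$, take $b\in[a,a^C]$ from Lemma S2(c). By (1), $\alpha(v)\ge p_0$ for some $v\in[b,2b]$. Since $v$ is comparable to $a$, we get $\liminf\alpha(a)\ge p_0$. Thus (2) holds with any exponent in $(1,p_0)$, and Theorem 2 applies.

*(b) implies (c).* Apply Lemma S5(a) for small $r$, and then Lemma S3. For all norms $\varphi$ and all comparable integer sequences,
$$d_L(F^\varphi_{n_j},F^\varphi_{m_j})\to0.\tag{B.1}$$

We first prove tightness. Take $b_n\in[n,n^C]$ from Lemma S2(c). For fixed $\kappa\ge1$, the sequence $m_n=\lceil\kappa/U(b_n)\rceil$ is comparable to $n$. Apply Lemma S2(b) at $m_n$, and transfer the bound to $n$ using Lemma S1 and (B.1) with $\varphi=\|H\cdot\|$. This gives
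$$\limsup_n\mathbb P(\|T_n\|>R+3)\le e^{1-\kappa/2}+C\kappa/R.$$
Letting $R\to\infty$ and then $\kappa\to\infty$ proves that $(T_n)$ is tight.

Now fix $\lambda>1$ and a sequence $v_j\to\infty$. By tightness and (B.1), we may pass to a subsequence on which the symmetrized law of $T_{m_j}$ has the same limit $Z$ for every integer sequence $m_j$ comparable to $v_j$. Theorem 3 then applies at every sequence of scales comparable to $v_j$. At the scales supplied by Lemma S2(c), the conclusion of case (a) is false. So $Z$ falls under case (b).

It follows that, uniformly over $a\in[v_j,v_j^\lambda]$, the signature $\tau(a)$ approaches the set $\{\tau_Z,\check\tau_Z\}$. It also changes by $o(1)$, uniformly, when $a$ is multiplied by a factor in $[1,2]$. If the two signatures differ, $\tau$ therefore cannot pass from one to the other within this interval. Hence $\operatorname{dist}(\tau(v_j),\tau(v_j^\lambda))\to0$. The case $\lambda<1$ follows by exchanging the two scales. ∎

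### B.3 Proofs of the corollaries

*Corollary 1.* If $\tau$ converges, then condition (c) holds, and so does (2). Lemma S4 gives convergence of the statistic.

Conversely, if every $F_n^\varphi$ converges, then (B.1) holds, and the preceding proof applies with a single $Z$. Thus $\tau(a)$ approaches $\{\tau_Z,\check\tau_Z\}$ and cannot switch between its two elements. It therefore converges. ∎

*Corollary 2.* Here $U(a)\asymp a^{-\alpha}$, so (2) holds, and Theorem 2 gives (3). By (1), every limit point $\tilde\alpha$ of $\alpha(a)$ satisfies $\lambda^{-\tilde\alpha}\asymp\lambda^{-\alpha}$ for $\lambda\ge1$. Hence $\alpha(a)\to\alpha$. Then $U$ is regularly varying, and so is $\mathbb P(\|X\|>a)=(1-\alpha(a)/2)U(a)$. ∎

## C Auxiliary lemmas

Assumptions 1 and 2 are in force, except in Lemmas S2(a) and S3, which do not need them.

**Lemma S1.** We have
$$nH(\bar\theta_n-\theta^*)=-S_n+o_p(V_n+\|S_n\|),\qquad \sqrt{n\operatorname{Tr}\Sigma_n}=V_n(1+o_p(1)).$$
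In particular, $HT_n^\star=-T_n+o_p(1+\|T_n\|)$.

*Proof.* The $p$th moment gives $V_n+\|S_n\|=O_p(n^{1/p})$. With probability tending to one, $V_n\gtrsim\sqrt n$ and $\max_{k\le n}\|X_k\|\le n^{1/p}$.

For $b\ge1$, put $X_k^b=X_k\mathbf 1\{\|X_k\|\le b\}$ and
$$m_b=\mathbb EX_1^b,\qquad \sigma_b^2=\mathbb E\|X_1^b\|^2,\qquad s_b=\sqrt{n(1+\sigma_b^2)}+n\|m_b\|.$$
Starting from $\delta_0=\theta_0-\theta^*$, define
$$\delta_k=\delta_{k-1}-\eta_k(X_k^b+Y_k),\qquad Y_k=g(\theta^*+\delta_{k-1},\xi_k)-X_k.$$
This recursion equals the SGD error up to time $n$ when $\max_{k\le n}\|X_k\|\le b$. For $k\le n$, Assumption 1 gives
$$\mathbb E\|\delta_k\|^2\le(1-\mu\eta_k+C\eta_k^2)\mathbb E\|\delta_{k-1}\|^2+\eta_k\|m_b\|^2/\mu+2\eta_k^2\sigma_b^2.$$
The last two terms are at most $C\eta_k^2s_b^2/n$. Since $\rho<1$, induction yields $\mathbb E\|\delta_k\|^2\lesssim\eta_ks_b^2/n$, uniformly in $b$ and $n$. Consequently $\sum_{k\le n}\mathbb E\|Y_k\|^2\lesssim n^{-\rho}s_b^2$.

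For $b=n^{1/p}$ we have $s_b\lesssim n^{1/p}$, so this sum is $o(n)$. The triangle inequality then proves the assertion about $\Sigma_n$.

Next, the remainder $R_b=\sum_{k\le n}(H\delta_k+X_k^b)$ equals
$$H(\delta_n-\delta_0)+\sum_k\frac{\delta_{k-1}-\delta_k}{\eta_k}-\sum_k\{Y_k-\nabla\ell(\theta^*+\delta_{k-1})\}-\sum_k\{\nabla\ell(\theta^*+\delta_{k-1})-H\delta_{k-1}\}.$$
Apply summation by parts, martingale orthogonality and the Taylor bound to the three sums, respectively. This gives
$$\mathbb E\|R_b\|\lesssim s_b\big(n^{(\rho-1)/2}+n^{-\rho/2}+n^{-\rho}s_b\big).$$
Fix $\rho'\in(1/p,\rho)$, and let $b$ range over the $O(\log n)$ powers of two in $[1,2n^{1/p}]$. By the Markov and Chebyshev inequalities and a union bound, there is an $\varepsilon>0$ such that, with probability tending to one, all these $b$ satisfy:

- $\|R_b\|\le n^{-\varepsilon}s_b$ whenever $s_b\le n^{\rho'}$;
- $\|\sum_kX_k^b-nm_b\|\le\sqrt n\,\sigma_b\log n$;
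- $|\sum_k\|X_k^b\|^2-n\sigma_b^2|\le b\sqrt n\,\sigma_b\log n$.

Choose the least such $b$ with $b\ge\max_{k\le n}\|X_k\|$, so that $b\le1+2V_n$. The third inequality gives $\sqrt n\,\sigma_b\le V_n+b\log n$. The second then gives $s_b\lesssim(V_n+\|S_n\|)\log^2n$, so $s_b\le n^{\rho'}$ with probability tending to one. The first inequality completes the proof. ∎

**Lemma S2.**

(a) If $(T_n)$ is tight, then $T_m-T_n\to0$ in probability as $m/n\to1$, uniformly in $n$.

(b) Let $\kappa=mU(b)\ge1$. Then $\mathbb P(V_m\le b)\le e^{1-\kappa/2}$. If also $U(\lambda b)\le C_0\lambda^{-p_0}U(b)$ for all $\lambda\ge1$, with $p_0>1$, then
$$\mathbb E(\|S_m\|+V_m)\le C\kappa b,\qquad \mathbb P(\|T_m\|>R)\le e^{1-\kappa/2}+C\kappa/R,$$
where $C$ depends only on $C_0$ and $p_0$.

(c) Let $p_0\in(1,p)$. There is a constant $C$ such that, for each large $a$, some $b\in[a,a^C]$ satisfies $U(\lambda b)\le\lambda^{-p_0}U(b)$ for all $\lambda\ge1$.

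*Proof.* (a) For $m\ge n$, put $\zeta=(V_m^2-V_n^2)/V_m^2$. Exchangeability gives $\mathbb E\zeta\le1-n/m$. Moreover, $T_m=\sqrt{1-\zeta}\,T_n+\sqrt\zeta\,\tilde T$, where $\tilde T$ has the law of $T_{m-n}$.

(b) The first bound follows from $\mathbb Ee^{-V_m^2/b^2}\le e^{-\kappa/2}$. For the others, split each summand at norm $b$ and use $\mathbb EX=0$. The small parts contribute at most $2b\sqrt\kappa$. The large parts contribute at most $3m\mathbb E[\|X\|;\|X\|>b]$. This is at most $C\kappa b$, because $\mathbb P(\|X\|>v)\le U(v)$.

(c) Let $b$ maximize $v^{p_0}U(v)$ over $v\ge a$. Then $a^{p_0-2}\lesssim b^{p_0}U(b)\lesssim b^{p_0-p}$, which bounds $b$ by a power of $a$. ∎

**Lemma S3.** Let $F$ be a measurable map from $[1,\infty)$ to a separable space with a bounded metric $\varrho$. Suppose $\varrho(F(x),F(x^r))\to0$ for every $r\in(0,r_0)$, as $x\to\infty$ in a set $\mathcal X$. Then $\varrho(F(x_j),F(x_j'))\to0$ for all comparable sequences in $\mathcal X$.

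*Proof.* Put $e_x(r)=\varrho(F(x),F(x^r))$. If $x'=x^\lambda$ with $1\le\lambda\le\Lambda$, then $\varrho(F(x),F(x'))\le e_x(r)+e_{x'}(r/\lambda)$. Integrating over $r$ gives
$$r_0\,\varrho(F(x),F(x'))\le\int_0^{r_0}e_x+\Lambda\int_0^{r_0}e_{x'}.$$
Both integrals tend to zero by bounded convergence. ∎

**Lemma S4.** Suppose (2) holds, $n_j\to\infty$, and $\tau(\lambda a_{n_j})\to\tau=(\Gamma,M)$ for every $\lambda>0$. Then $T_{n_j}$ converges in distribution to a vector $Z_\tau$ whose law depends only on $\tau$. Moreover, $Z_{\check\tau}$ has the law of $-Z_\tau$, and every norm of $Z_\tau$ has a continuous distribution.

*Proof.* Let $\alpha=2(1-\Gamma(\mathbb S^{d-1}))$ and $\zeta_j=X/a_{n_j}$. By (1), $n_jU(\lambda a_{n_j})\to\lambda^{-\alpha}$, and (2) forces $\alpha>1$. The definition of the signature gives
$$n_j\mathbb P(\|\zeta_j\|>\lambda,\ \zeta_j/\|\zeta_j\|\in\cdot)\to\lambda^{-\alpha}\Gamma,$$
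$$n_j\mathbb E[\zeta_j\zeta_j^\top;\|\zeta_j\|\le\lambda]\to\lambda^{2-\alpha}\Big(M-\int ss^\top d\Gamma\Big).$$
The first limit defines a Lévy measure $\nu$. By $\mathbb EX=0$ and (2), $n_j\mathbb E[\zeta_j;\|\zeta_j\|\le1]\to-\int_{\|z\|>1}z\,d\nu$. The array criterion, applied to $(\zeta_j,\|\zeta_j\|^2)$, yields a joint limit $(L,W)$ determined by $\tau$. Reflecting $\tau$ replaces $L$ by $-L$.

If $\alpha=2$, then $L\sim N(0,M)$ and $W=1$, and the conclusions are immediate.

If $\alpha<2$, the characteristic function of $(L,W)$ has modulus
$$\exp\Big(-\int\{1-\cos(u^\top z+s\|z\|^2)\}\,d\nu\Big).$$
The integral is continuous, and it is positive for $(u,s)\ne0$ with $u$ in the span of the support of $\Gamma$. It is multiplied by $\lambda^\alpha$ under $(u,s)\mapsto(\lambda u,\lambda^2s)$. The characteristic function is therefore integrable on that span times $\mathbb R$, so $(L,W)$ has a density there. It follows that $W>0$ almost surely and that no norm of $Z_\tau=L/\sqrt W$ has an atom. ∎

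**Lemma S5.** Fix $\varphi$, and suppose that $r<2-2/p$ or that (2) holds.

(a) If the coverage tends to $1-\delta$ for every $\delta$, then $d_L(F_n^\varphi,F_{t_n}^\varphi)\to0$.

(b) If $F_n^\varphi$ and $F_{t_n}^\varphi$ converge along a subsequence to the same continuous law, then the coverage tends to $1-\delta$ along it.

*Proof.* We drop the superscript $\varphi$ and first show that
$$d_L(\widehat F_n,F_{t_n})\to0\quad\text{in probability}.\tag{C.1}$$
If centered at $\theta^*$, the block statistics would be i.i.d. with law $F_{t_n}$, and the Dvoretzky–Kiefer–Wolfowitz inequality would give (C.1). Centering at $\bar\theta_n$ changes the $i$th statistic by at most
$$\frac{t_n\,\varphi(\bar\theta_n-\theta^*)}{\sqrt{t_n\operatorname{Tr}\Sigma^{(i)}_{t_n}}}.$$
By Lemma S1, this is $O_p(n^{r/2+1/p-1})$, which is negligible when $r<2-2/p$.

Under (2), use Lemmas S1 and S2(b) instead. The numerator is $O_p(t_na_n/n)$. The denominator exceeds $a_{t_n/\kappa}/2$ with probability at least $1-e^{1-\kappa/2}-o(1)$. Condition (2) gives $a_n/a_{t_n/\kappa}\le(C_0\kappa n/t_n)^{1/p_0}=o(n/t_n)$. Since $\kappa$ is arbitrary, the change is again $o_p(1)$.

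These bounds use only marginal laws and are uniform in $i$. By Markov's inequality, the fraction of blocks changed by more than any fixed $\varepsilon$ tends to zero in probability. This proves (C.1).

(a) Suppose $F_n(x_n)>F_{t_n}(x_n+\varepsilon)+\varepsilon$ along a subsequence. Pass to a further subsequence on which $F_n(x_n)$ and $F_{t_n}(x_n+\varepsilon)$ converge, and choose $1-\delta$ strictly between their limits. By (C.1), $\widehat q>x_n$ with probability tending to one. The coverage is then at least $F_n(x_n)-o(1)$, a contradiction.

If instead $F_{t_n}(x_n)>F_n(x_n+\varepsilon)+\varepsilon$, the analogous choice of $\delta$ gives $\widehat q\le x_n+\varepsilon$ with probability tending to one. The coverage is then at most $F_n(x_n+\varepsilon)+o(1)$, again a contradiction.

(b) Let $F$ be the common limit. By (C.1) and continuity, $\sup|\widehat F_n-F|\to0$ in probability, so $F(\widehat q)\to1-\delta$ in probability. Also $F(\varphi(T_n^\star))$ converges to the uniform law on $[0,1]$. The coverage event lies between $\{F(\varphi(T_n^\star))<F(\widehat q)\}$ and $\{F(\varphi(T_n^\star))\le F(\widehat q)\}$, and both events have probability tending to $1-\delta$. ∎
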